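# The perturbed proximal primal–dual algorithm without bounded multipliers: a sharp convergence condition and generic rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the perturbed proximal primal–dual algorithm (PProx-PDA) of Hajinezhad and Hong for nonconvex nonsmooth problems with linear constraints. The known theorem on its convergence to exact stationary points assumes bounded dual iterates. We replace this hypothesis by a Dini condition on the error bound modulus of the constraints. The condition holds for every semialgebraic constraint set, whether or not Lagrange multipliers exist. A counterexample shows that it is sharp. For almost every linear term in the objective, no extra condition is needed and the whole primal sequence converges. If that term is random, PProx-PDA with constant parameters finds an $\epsilon$-KKT point in $O(\epsilon^{-1}\log(1/\epsilon))$ expected iterations, and in $O(\epsilon^{-1/2}\log(1/\epsilon))$ under Slater's condition. The constants in these two bounds depend on the dimension.

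**Keywords** Nonconvex optimization · Primal–dual algorithms · Unbounded multipliers · Error bounds

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

### 1.1 The problem and the algorithm

This paper concerns the problem

$$\min_{x\in X}\ F(x):=f(x)+h(x),\quad\text{s.t.}\quad Ax=b, \tag{1}$$

where $f$ is smooth and possibly nonconvex, $h:\mathbb R^N\to\mathbb R$ is convex, and $X\subset\mathbb R^N$ is compact and convex. We write $C:=\{x\in X:Ax=b\}$ for the feasible set.

Fix a scaling matrix $B$, constants $\tau\in(0,1)$ and $c_0\ge1$, and penalties $0<\rho_0\le\rho_1\le\cdots$. The method of Hajinezhad and Hong [9], with perturbation $\tau/\rho_r$ and proximal parameter $c_0\rho_r$, reads as follows.

**Algorithm 1** Choose $x^0\in X$ and $\lambda^0$. For $r\ge0$, set

$$
\begin{aligned}
x^{r+1}&=\arg\min_{x\in X}\Big\{\langle\nabla f(x^r),x\rangle+h(x)+(1-\tau)\langle\lambda^r,Ax-b\rangle\\
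&\hspace{24mm}+\frac{\rho_{r+1}}2\|Ax-b\|^2+\frac{c_0\rho_{r+1}}2\|x-x^r\|_{B^TB}^2\Big\},\\
\lambda^{r+1}&=(1-\tau)\lambda^r+\rho_{r+1}(Ax^{r+1}-b).
\end{aligned}\tag{2}
$$

The method is called PProx-PDA when $\rho_r$ is constant, and PProx-PDA-IA (increasing accuracy) when $\rho_r\to\infty$.

For PProx-PDA, accumulation points are approximately stationary [9, Theorem 1]. From a feasible start, residuals of size $\epsilon$ are reached in $O(\epsilon^{-4})$ iterations [9, Corollary 2]. For PProx-PDA-IA with linearly growing penalties, accumulation points are exactly stationary *provided that $\{\lambda^r\}$ is bounded* [9, Theorem 2]. The authors point out that this hypothesis is restrictive and hard to check in advance.

We show that exact convergence is governed by the *error bound modulus*

$$\omega(t):=\max\{\operatorname{dist}(x,C):x\in X,\ \|Ax-b\|\le t\},$$

through the Dini condition

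$$\int_0^1\frac{\omega(t)}t\,dt<\infty. \tag{3}$$

Compactness always gives $\omega(t)\to0$ as $t\downarrow0$. We have $\omega(t)=O(t)$ if $X$ is polyhedral or if Slater's condition $C\cap\operatorname{ri}X\ne\emptyset$ holds [3]. If $X$ is semialgebraic, or merely subanalytic, then $\omega(t)=O(t^\nu)$ for some $\nu>0$ [5, Theorem 6.4]. Thus (3) holds in all these cases, with no further assumption on $f$ or $h$.

### 1.2 Motivating applications

**Consensus with local constraints** Suppose that two agents must agree on a point of $\mathbb R^3$, and that their local sets are

$$X_\pm=\{y:(y_1\pm1)^2+y_2^2\le1,\ |y_3|\le1\}.$$

The sets meet in a segment, along which all their normal vectors have second coordinate zero. Let $h=0$, and let the total cost have nonzero derivative in $y_2$ on this segment. Then no KKT point exists, and [9, Theorem 2] cannot apply. Condition (3) holds because the sets are semialgebraic.

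**Networks and subspace estimation** In [9, Appendix A], bounded multipliers are derived from Robinson's condition. That condition forces $A$ to have full row rank, which fails for the incidence matrix of any graph with a cycle. Condition (3) holds for every $A$ when $X$ is built from boxes, balls and Fantopes.

### 1.3 Literature review and contribution

#### 1.3.1 Literature on related algorithms

Without a constraint qualification, the best worst-case bound we know in the literature for an $\epsilon$-KKT point of (1) is $O(\epsilon^{-3})$, due to Kong, Melo and Monteiro [11]. Under Slater's condition it is $O(\epsilon^{-5/2})$ up to logarithms [12,14]. For smooth objectives over polyhedra it is $O(\epsilon^{-2})$ [23]. The exponent $5/2$ is optimal for game stationarity in nonconvex–concave problems with a bounded dual domain [16,24]. A single-loop augmented Lagrangian method attains it for Lipschitz composite problems [13].

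Among methods with growing penalties, Yuan's ADMM [22] assumes a Lipschitz block with a surjective constraint matrix. Convergence of whole sequences has been proved under Kurdyka–Łojasiewicz (KL) assumptions for quadratic penalty methods [20] and variable smoothing methods [18]. For convex problems, Attouch, Czarnecki and Peypouquet [2] analyze single-loop penalty schemes through a summability condition. It is the closest predecessor of (3).

#### 1.3.2 Literature on the techniques

The two-part potential of Lemmas 1 and 2 follows the plan of [9]. Lemma 3 combines Minty's parametrization [15] with a count of nearly critical values in the spirit of Yomdin [21]. Qualitative results on generic linear perturbations appear in [8]. The use of a Sard-type condition in Theorem 2 comes from stochastic approximation [4,7].

Our counterexample starts from Whitney's observation that a function can vary along an arc of critical points [19]. Its consequences for chain recurrence are discussed by Hurley [10]. Building a convex object around prescribed iterates is also a known device; see [6].

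#### 1.3.3 Contributions of this work

All our results concern the unmodified iteration (2). To our knowledge, the following are new.

- **Exact convergence without multipliers.** Under (3), the KKT residuals of PProx-PDA-IA tend to zero and every accumulation point is stationary (Theorem 2).
- **Sharpness.** For every smooth, slowly varying modulus that violates (3), there is an instance with a nonstationary accumulation point (Theorem 3). In particular, $\omega(t)=O(\log^{-p}(1/t))$ guarantees stationarity if and only if $p>1$.
- **Generic convergence and rates.** For almost every linear term in the objective, the primal iterates of both versions converge, without a KL property or constraint qualification. For a random linear term, the exponents $3$ and $5/2$ drop to $1$ and $1/2$, up to a logarithm (Theorems 1 and 2).

The last bounds are averages with dimension-dependent constants. They do not improve the dimension-free worst-case bounds.

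**Notation** We write $\|x\|_H^2=x^THx$ and $g=h+\iota_X$, where $\iota_X$ is the indicator of $X$. The diameter of $X$ is $d_X$. The constant $G$ is the sum of $\max_X\|\nabla f\|$ and a Lipschitz constant of $h$ on $X$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constant factors.

## 2 Convergence analysis of PProx-PDA

The standing assumptions are those of [9].

**Assumption A**

- A1. The gradient of $f$ is $L$-Lipschitz on $X$, with $L>0$.
- A2. The function $h:\mathbb R^N\to\mathbb R$ is convex.
- A3. The set $X$ is compact and convex, and $C\neq\emptyset$.
- A4. $A^TA+B^TB\succeq I$.

Put $\theta=1-\tau$, $H=c_0B^TB$, $\chi=1+\|H\|$ and $D_r=\rho_{r+1}-\rho_r$. Then $H+A^TA\succeq I$. Define

$$e^r=Ax^r-b,\qquad v^r=\rho_{r+1}(x^{r+1}-x^r),\qquad \ell^r=\lambda^{r+1}-\lambda^r,$$

and $s_r=(\|v^r\|^2+\|\ell^r\|^2)^{1/2}$. The updates (2) give

$$-\nabla f(x^r)-A^T\lambda^{r+1}-Hv^r\in\partial g(x^{r+1}), \tag{4}$$

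$$\rho_{r+1}e^{r+1}=\tau\lambda^{r+1}+\theta\ell^r, \tag{5}$$

$$Av^r=\ell^r-\theta\ell^{r-1}-D_re^r\qquad(r\ge1). \tag{6}$$

The first two lemmas allow varying penalties, since they are used again in Sect. 3.

**Lemma 1** *Let $S_r=\|v^r\|_H^2+\theta\|\ell^r\|^2+L\|v^r\|^2/\rho_{r+1}$. For $r\ge1$,*

$$S_r\le S_{r-1}-\tau\|\ell^r\|^2+\frac{2L}{\rho_r}\|v^r\|^2+\frac{D_r^2}{\tau}\|e^r\|^2. \tag{7}$$

**Proof** Apply the monotonicity of $\partial g$ to (4) at $r$ and $r-1$. Since $\|\nabla f(x^r)-\nabla f(x^{r-1})\|\le L\|v^{r-1}\|/\rho_r$, we get

$$2\langle\ell^r,Av^r\rangle+2\langle H(v^r-v^{r-1}),v^r\rangle\le\frac L{\rho_r}\big(\|v^{r-1}\|^2+\|v^r\|^2\big).$$

By (6) and Young's inequality, the first term is at least $\|\ell^r\|^2-\theta\|\ell^{r-1}\|^2-D_r^2\|e^r\|^2/\tau$. The second is at least $\|v^r\|_H^2-\|v^{r-1}\|_H^2$. Rearranging gives (7). □

Our potential is the quadratic penalty function plus a correction:

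$$Q_r=F(x^r)+\frac{\rho_r}{2\tau}\|e^r\|^2,\qquad E_{r+1}=Q_{r+1}+\frac{4S_r-\theta^4\|\ell^r\|^2}{2\tau\rho_{r+1}}.$$

The correction is nonnegative, so $E_r\ge\min_XF$. If $\rho_{r+1}\ge L$, then $S_r\le\chi s_r^2$ and

$$0\le E_{r+1}-Q_{r+1}\le\frac{2\chi s_r^2}{\tau\rho_{r+1}}. \tag{8}$$

**Lemma 2** *If $r\ge1$ and $\tau\rho_r\ge\max\{18L,5D_r\}$, then*

$$E_{r+1}\le E_r-\frac{s_r^2}{4\rho_{r+1}}+\frac{D_r}\tau\|e^r\|^2. \tag{9}$$

**Proof** Write $\rho=\rho_{r+1}$. By (4) and A1,

$$\rho\big(F(x^{r+1})-F(x^r)\big)\le-\langle\lambda^{r+1},Av^r\rangle-\|v^r\|_H^2+\frac L{2\rho}\|v^r\|^2.$$

From (5), (6) and $Av^r=\rho(e^{r+1}-e^r)$ we obtain

$$
\begin{aligned}
2\tau\langle\lambda^{r+1},Av^r\rangle={}&\rho^2\big(\|e^{r+1}\|^2-\|e^r\|^2\big)+\tau\|Av^r\|^2\\
&-\theta\|\ell^r\|^2+\theta\|\theta\ell^{r-1}+D_re^r\|^2.
\end{aligned}
$$

The last term is at least $\theta^4\|\ell^{r-1}\|^2-D_r^2\|e^r\|^2/\tau$. Using also $\theta\le\theta^4+3\tau$ and A4, we find

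$$
\begin{aligned}
\rho(Q_{r+1}-Q_r)\le{}&-\Big(\frac12-\frac L{2\rho}\Big)\|v^r\|^2+\frac32\|\ell^r\|^2\\
&+\frac{\theta^4}{2\tau}\big(\|\ell^r\|^2-\|\ell^{r-1}\|^2\big)+\Big(\frac{\rho D_r}{2\tau}+\frac{D_r^2}{2\tau^2}\Big)\|e^r\|^2.
\end{aligned}
$$

Add $2/\tau$ times (7). Because the correction is nonnegative and $\rho\ge\rho_r$,

$$\rho(E_{r+1}-E_r)\le-\Big(\frac12-\frac{9L}{2\tau\rho_r}\Big)\|v^r\|^2-\frac12\|\ell^r\|^2+\Big(\frac{\rho D_r}{2\tau}+\frac{5D_r^2}{2\tau^2}\Big)\|e^r\|^2.$$

The assumed bound on $\tau\rho_r$ now gives (9). □

We use two solution concepts.

**Definition 1** A point $x^*\in C$ is *stationary* if

$$\langle\nabla f(x^*),y-x^*\rangle+h(y)-h(x^*)\ge0\quad\text{for all }y\in C.$$

A pair $(x,\lambda)$ is an *$\epsilon$-KKT point* if

$$\|Ax-b\|\le\epsilon\quad\text{and}\quad\operatorname{dist}\big(0,\nabla f(x)+\partial g(x)+A^T\lambda\big)\le\epsilon.$$

Every local minimizer is stationary, and so is the primal part of every exact KKT point. Conversely, under Slater's condition every stationary point has a multiplier, by the subdifferential sum rule.

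When $\rho_{r+1}\ge L$, (4) gives

$$\operatorname{dist}\big(0,\nabla f(x^{r+1})+\partial g(x^{r+1})+A^T\lambda^{r+1}\big)\le\chi s_r. \tag{10}$$

### 2.1 The effect of a random linear term

Let $a$ be uniformly distributed in the ball of radius $R>0$ about the origin of $\mathbb R^N$, and put

$$\Theta=(30+80Ld_X/R)^N.$$

Given $Y\subset X$ and $Q:Y\to\mathbb R$, write $Q_a=Q-\langle a,\cdot\rangle$. Call $x\in Y$ *$s$-critical for $a$* if

$$Q_a(x')\ge Q_a(x)-L\|x'-x\|^2-s^2/L\quad\text{for all }x'\in Y. \tag{11}$$

On average, such points form a bounded number of clusters at every scale.

**Lemma 3** *For every $s>0$ there is a measurable function $n_s(a)$ with $\mathbb E\,n_s\le\Theta$ and the following property. The $s$-critical points for $a$ split into at most $n_s(a)$ groups. Each group has diameter at most $2s/L$, and $Q_a$ varies by at most $5s^2/L$ on it.*

**Proof** The bound on the variation follows from the diameter bound and (11). If $s>R$, cover $X$ by at most $(1+2Ld_X/s)^N\le\Theta$ balls of radius $s/L$.

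Let $s\le R$. The vectors $q=a+4Lx$, with $\|a\|\le R$ and $x\in X$, can be covered by at most $(1+2(R+4Ld_X)/s)^N$ balls of radius $s$. Suppose that $x$ and $x'$ are $s$-critical for $a$ and $a'$, and that $q$ and $q'$ lie in the same ball. Adding the two instances of (11) gives

$$2s\|x-x'\|\ge\langle q-q',x-x'\rangle\ge2L\|x-x'\|^2-2s^2/L.$$

Hence $\|x-x'\|\le2s/L$ and $\|a-a'\|\le10s$.

For each covering ball, take the closure of the set of $a$ having an $s$-critical point with $q$ in that ball. This closed set has diameter at most $10s$, so its probability is at most $(10s/R)^N$. Let $n_s(a)$ count the closed sets that contain $a$, and group the points by ball. Then

$$\mathbb E\,n_s\le\big(10(s+2R+8Ld_X)/R\big)^N\le\Theta.\qquad\square$$

### 2.2 Convergence rate analysis

The constant $\Theta$ does not depend on $Q$. It therefore stays fixed as the penalty grows.

**Theorem 1** *Let Assumption A hold. Run PProx-PDA on (1) with $f$ replaced by $f-\langle a,\cdot\rangle$, using $\rho_r\equiv\rho=18L/\tau$, $\lambda^0=0$ and any $x^0\in X$.*

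1. *For almost every $a\in\mathbb R^N$, the sequence $(x^r,\lambda^r)$ has finite length and converges.*
2. *Suppose that $\omega(t)=O(t^\nu)$ with $\nu\in[0,1]$. There is $c>0$ such that, for $\epsilon\in(0,1/2]$ and $\tau=c\,\epsilon^{1-\nu/2}$,*

$$\mathbb E\,\#\{r:(x^r,\lambda^r)\text{ is not an }\epsilon\text{-KKT point}\}=O\big(\Theta\,\epsilon^{-1+\nu/2}\log(1/\epsilon)\big).$$

*Here $a$ is distributed as in Sect. 2.1. The value $\nu=0$ is always admissible, and $\nu=1$ is admissible under Slater's condition.*

**Proof** Put $\gamma=\tau/\rho$ and $Q(x)=F(x)+\|Ax-b\|^2/(2\gamma)$ on $Y=X$. Suppose that $\chi s_r\le s$, and abbreviate $(x,\lambda,e)=(x^{r+1},\lambda^{r+1},e^{r+1})$. Let $x'\in X$ and $e'=Ax'-b$. By (10) and A1,

$$F_a(x')\ge F_a(x)-\langle\lambda,e'-e\rangle-s\|x'-x\|-\frac L2\|x'-x\|^2.$$

Also,

$$\frac{\|e'\|^2}{2\gamma}\ge\frac{\|e\|^2}{2\gamma}+\langle\lambda,e'-e\rangle-\frac{\|e-\gamma\lambda\|^2}{2\gamma}.$$

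By (5), the last fraction equals $\theta^2\|\ell^r\|^2/(36L)$. Adding the two inequalities shows that $x$ is $s$-critical for $a$.

Consider the indices $r\ge1$ with $s/2<\chi s_r\le s$ for which $x^{r+1}$ lies in one group of Lemma 3. By (8), their values $E_{r+1}$ lie in an interval of length $6s^2/L$. By (9), any two of these values differ by at least $s^2/(16\chi^2\rho)$. There are thus at most $1+96\chi^2\rho/L$ such indices, and

$$\mathbb E\,\#\{r\ge1:s/2<\chi s_r\le s\}\le97\chi^2\Theta\rho/L. \tag{12}$$

By (9), only finitely many indices have $\chi s_r>1$. Multiply (12) by $s$ and sum over $s=1,\frac12,\frac14,\dots$. It follows that $\sum_rs_r<\infty$ almost surely. Since $R$ is arbitrary, part 1 follows.

For part 2, suppose that $\chi s_r\le\epsilon$. Taking $x'$ in (11) to be the projection of $x$ onto $C$ gives

$$\frac{9L}{\tau^2}\|e\|^2\le(G+R+Ld_X)\,\omega(\|e\|)+\frac{\epsilon^2}L.$$

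Hence $\|e\|\lesssim\tau^{2/(2-\nu)}+\tau\epsilon$, so $\|e\|\le\epsilon$ when $c$ is small. By (10), $(x,\lambda)$ is an $\epsilon$-KKT point.

It remains to count the indices with $\chi s_r>\epsilon$. Compactness gives $s_0=O(\rho)$ and $E_1=O(\rho^2)$, uniformly for $\|a\|\le R$. Then (9) gives $s_r=O(\rho^{3/2})$ for all $r$. Summing (12) over the $O(\log(1/\epsilon))$ relevant scales $s=2^j\epsilon$ completes the proof. □

**Remark 1** Take $c_0=1$ and $B^TB=\max\{1,\|A\|^2\}I-A^TA$. An iteration then costs one gradient, one proximal map of $g$, and one product with each of $A$ and $A^T$. So Theorem 1 counts the same operations as the bounds in Sect. 1.3.1.

## 3 The algorithm with increasing accuracy

We now let the penalty grow, and assume nothing about the dual iterates.

**Assumption B** The increments $D_r$ are nonincreasing, and $\rho_r\to\infty$.

This includes the schedule $\rho_r=\rho_0+Dr$ of [9]. Under Assumption B, (8)–(10) hold for large $r$, the ratio $\rho_{r+1}/\rho_r$ tends to one, and

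$$T_n:=\sum_{r<n}\frac1{\rho_{r+1}}\to\infty.$$

The main task is to control the last term of (9). The next lemma does so using only the geometry of the constraints.

**Lemma 4** *Under Assumptions A and B, $e^r\to0$. There is also a sequence $\eta_m\to0$ such that*

$$\sum_{r=m}^{n-1}\|e^r\|^2\le\eta_m(1+T_n-T_m)\quad\text{for all }n>m. \tag{13}$$

*If (3) holds, then $\sum_rD_r\|e^r\|^2<\infty$.*

**Proof** Moving a point of $X$ toward its projection onto $C$ scales its distance to $C$ and its constraint violation by the same factor. Thus $\omega(t)/t$ is nonincreasing, and

$$\omega(t)\le\omega(s)(1+t/s)\qquad(s>0,\ t\ge0). \tag{14}$$

For $y\in C$, (4) gives

$$\langle\lambda^{r+1},e^{r+1}\rangle+\langle Hv^r,x^{r+1}-y\rangle\le\langle\nabla f(x^r),y-x^{r+1}\rangle+h(y)-h(x^{r+1}). \tag{15}$$

Write $\rho=\rho_{r+1}$, $u^r=\lambda^r/\rho_r$ and $p=x^{r+1}-x^r$. By (2), $\|u^{r+1}-e^{r+1}\|\le\theta\|u^r\|$. Multiplying (15) by $2/\rho$ therefore yields

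$$
\begin{aligned}
&\|u^{r+1}\|^2-\theta\|u^r\|^2+\|e^{r+1}\|^2+\|p\|_H^2\\
&\qquad+\|x^{r+1}-y\|_H^2-\|x^r-y\|_H^2\le\frac{2G}\rho\|x^{r+1}-y\|.
\end{aligned}\tag{16}
$$

Choose $y\in C$ minimizing $\|x^r-y\|_H$. By A4 and (14),

$$\|x^{r+1}-y\|\le\|p\|_H+\|e^{r+1}\|+2\|e^r\|+\|H\|^{1/2}\big(\omega(\rho^{-1/4})+d_X\rho^{1/4}\|e^r\|\big).$$

By Young's inequality, the right side of (16) is at most

$$\|p\|_H^2+\frac{\|e^{r+1}\|^2+\|e^r\|^2}4+\frac{\zeta(\rho)}\rho,\qquad\zeta(\rho):=c_1\big(\omega(\rho^{-1/4})+\rho^{-1/2}\big),$$

for a constant $c_1$. Set $W_r=\min_{y\in C}\|x^r-y\|_H^2+\|u^r\|^2+\frac34\|e^r\|^2$. We obtain

$$W_{r+1}-W_r+\tau\|u^r\|^2+\frac12\|e^r\|^2\le\frac{\zeta(\rho_{r+1})}{\rho_{r+1}}. \tag{17}$$

Fix $\eta>0$. Since $\omega(0+)=0$, the quantity $\tau\|u^r\|^2+\frac12\|e^r\|^2$ is bounded away from zero on the indices with $W_r\ge\eta$. The right side of (17) tends to zero. So $W_r$ falls below $\eta$ at arbitrarily late indices and eventually stays below $2\eta$. Hence $W_r\to0$ and $e^r\to0$. Summing (17) gives (13).

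Finally, multiply (17) by $D_r$ and sum. Both $D_r$ and $\zeta(\rho)/\rho$ are nonincreasing, so

$$\frac12\sum_rD_r\|e^r\|^2\le D_0W_0+\int_{\rho_0}^\infty\frac{\zeta(\rho)}\rho\,d\rho.$$

The substitution $t=\rho^{-1/4}$ shows that the integral is finite under (3). □

The next two lemmas relate the potential to stationarity.

**Lemma 5** *Suppose that $s_r\to0$ and $x^{r+1}\to x^*$ along a subsequence. Then $x^*$ is stationary, and $E_{r+1}\to F(x^*)$ along that subsequence.*

**Proof** Lemma 4 gives $x^*\in C$. By (5),

$$\tau\langle\lambda^{r+1},e^{r+1}\rangle=\rho_{r+1}\|e^{r+1}\|^2-\theta\langle\ell^r,e^{r+1}\rangle.$$

Passing to the limit in (15), we get for every $y\in C$

$$0\le\limsup\frac{\rho_{r+1}}\tau\|e^{r+1}\|^2\le\langle\nabla f(x^*),y-x^*\rangle+h(y)-h(x^*).$$

This proves stationarity. Taking $y=x^*$ gives $Q_{r+1}\to F(x^*)$, and (8) gives the claim about $E_{r+1}$. □

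**Lemma 6** *If $E_r$ has a finite limit, then $s_r\to0$.*

**Proof** For large $n$, choose $m\le n$ with $1\le T_{n+1}-T_m\le2$. Then $m\to\infty$ with $n$, and (13) and (9) give

$$\sum_{r=m}^n\|e^r\|^2\to0,\qquad\sum_{r=m}^n\frac{s_r^2}{\rho_{r+1}}\to0.$$

Let $k\in[m,n]$ minimize $s_k$. Then $S_k\le\chi s_k^2\to0$. Summing (7) from $k+1$ to $n$ shows that $S_n\to0$. Thus $\ell^n\to0$ and $\|v^n\|_H\to0$. By (6), $Av^n\to0$, and A4 gives $v^n\to0$. □

We can now prove the main convergence result.

**Theorem 2** *Let Assumptions A and B hold.*

1. *We have $Ax^r-b\to0$ and $T_n^{-1}\sum_{r<n}s_r^2/\rho_{r+1}\to0$. At least one accumulation point of $\{x^r\}$ is stationary.*
2. *Both KKT residuals tend to zero, and every accumulation point of $\{x^r\}$ is stationary, under any one of these conditions:*
   - *(a) the Dini condition (3) holds;*
   - *(b) the set of values of $F$ at stationary points has empty interior;*
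   - *(c) $\sum_rD_r\|\lambda^r\|^2/\rho_r^2<\infty$.*
3. *For almost every $a\in\mathbb R^N$, if $f$ is replaced by $f-\langle a,\cdot\rangle$, then $\{x^r\}$ converges to a stationary point from every initialization.*

**Proof** For part 1, sum (9) and apply (13), using $E_r\ge\min_XF$. This gives the limit of the averages. Hence $s_r\to0$ along a subsequence, and Lemma 5 applies.

For part 2, it suffices by Lemmas 5 and 6 and (10) to show that $E_r$ converges. Under (a), Lemma 4 gives $\sum_rD_r\|e^r\|^2<\infty$. The same holds under (c), because $\rho_r\|e^r\|\le\|\lambda^r\|+\|\lambda^{r-1}\|$. In both cases (9) implies convergence.

Assume (b). By part 1 and Lemma 5, $\liminf E_r$ is finite. Suppose that $\liminf E_r<\limsup E_r$. The stationary values form a compact set with empty interior. So some interval $[\alpha,\alpha']$, with $\alpha<\alpha'$, lies strictly between these limits and contains no stationary value. By Lemma 5, there is $\eta>0$ such that $s_r^2\ge\eta$ whenever $r$ is large and $E_{r+1}\in[\alpha,\alpha']$.

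There are arbitrarily large $m<n$ with $E_m<\alpha$, $E_n>\alpha'$, and all intermediate values in $[\alpha,\alpha']$. For such a pair, (9) and (13) give

$$\alpha'-\alpha\le-\frac\eta4(T_{n-1}-T_m)+\frac{D_0\eta_m}\tau(1+T_n-T_m).$$

The upper limit of the right side as $m\to\infty$ is at most zero, a contradiction.

For part 3, apply Lemma 3 with $Y=C$ and $Q=F$. By A1, a stationary point of $F_a$ is $s$-critical for every $s>0$. The number of stationary points is therefore at most $\liminf_jn_{1/j}(a)$. By Fatou's lemma, this is finite almost everywhere in each ball. For such $a$, condition (b) holds. The bounded sequence $\{x^r\}$ then has finitely many accumulation points and satisfies $x^{r+1}-x^r\to0$, so it converges. □

**Remark 2** Bounded dual iterates satisfy (c). In part 2, every accumulation point of $(x^r,\lambda^r)$ is an exact KKT point, since $\partial g$ has a closed graph. Thus Theorem 2 contains [9, Theorem 2].

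## 4 Sharpness of the Dini condition

Let $\psi:(0,1)\to(0,\infty)$ be nondecreasing and $C^2$, with $\psi(0+)=0$. Assume that

$$t\psi'(t)=o(\psi(t)),\quad t^2\psi''(t)=O(\psi(t))\quad(t\downarrow0),\qquad\int_0^{1/2}\frac{\psi(t)}t\,dt=\infty. \tag{18}$$

The basic example is $\psi(t)=1/\log(1/t)$. We first build a gradient trajectory with small errors that circles a loop forever. We then build a convex set whose normal vectors produce these errors.

Put

$$I(t)=1+\int_1^t\psi(\mathrm e^{-u})\,du,\qquad\delta(t)=\frac{\psi(\mathrm e^{-t})}{8I(t)}.$$

Then $\delta$ decreases to zero, $\dot\delta=o(\delta)$, $\ddot\delta=O(\delta)$ and $\int^\infty\delta=\infty$. In particular, $\delta$ decays more slowly than every exponential. For $t'>t$ we have $\delta(t')/\delta(t)\le\exp(-8\int_t^{t'}\delta)$, so

$$\delta(t')\ge\delta(t)/2\quad\Longrightarrow\quad\int_t^{t'}\delta\le1/4. \tag{19}$$

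We use two classical theorems.

- **Assouad's embedding theorem** [1]. For some $m$ there is a map $\Gamma:[0,1]\to\mathbb R^m$ with $\|\Gamma(\alpha)-\Gamma(\alpha')\|^2\asymp|\alpha-\alpha'|$.
- **Whitney's extension theorem** [17, Chap. VI, Theorem 4]. Let a function $\Phi$ and a vector field $V$ on a compact set satisfy
$$|\Phi(y')-\Phi(y)-\langle V(y),y'-y\rangle|\lesssim\|y'-y\|^2,\qquad\|V(y')-V(y)\|\lesssim\|y'-y\|.$$
Then $\Phi$ extends to the whole space with a Lipschitz gradient that equals $V$ on that set.

**Lemma 7** *Let $\kappa>0$. There are a function $\Phi$ on $\mathbb R^{m+4}$ with Lipschitz gradient, a constant $\Lambda>0$, and a $C^2$ curve $z(t)$, defined for large $t$, with the following properties. Here $\xi:=-\kappa\dot z-\nabla\Phi(z)$.*

- *(a) $\|z\|^2=1+\Lambda^2\delta$, $\ \sqrt\delta\lesssim\|\dot z\|\lesssim1$, and $\|\ddot z\|\lesssim\|\dot z\|$.*
- *(b) $\|\xi\|\lesssim\sqrt\delta$ and $\delta\le-\langle\xi,\dot z\rangle\lesssim\delta$.*
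- *(c) $\|z(t')-z(t)\|\gtrsim\sqrt{\delta(t)}\min\{1,t'-t\}$ for $t'>t$.*
- *(d) As $t\to\infty$, the curve has an accumulation point $z^*$ at which $\nabla\Phi(z^*)$ is nonzero and orthogonal to $z^*$.*

**Proof** *Step 1: the loop.* Let $\Pi$ be the inverse stereographic projection from $\mathbb R^{m+1}$ into the unit sphere of $\mathbb R^{m+2}$. It is smooth, and bi-Lipschitz on bounded sets. For $\alpha,\sigma\in[0,1]$, put

$$U(\alpha)=\Pi(\Gamma(\alpha),0),\qquad P(\sigma)=\Pi\big((1-\sigma)\Gamma(1)+\sigma\Gamma(0),\ \sigma(1-\sigma)\big).$$

These arcs form a loop, since $U(1)=P(0)$ and $P(1)=U(0)$. Moreover,

$$
\begin{gathered}
\|U(\alpha)-U(\alpha')\|\asymp|\alpha-\alpha'|^{1/2},\qquad\|P(\sigma)-P(\sigma')\|\asymp|\sigma-\sigma'|,\\
\|U(\alpha)-P(\sigma)\|\asymp\min\{\sqrt{1-\alpha}+\sigma,\ \sqrt\alpha+1-\sigma\}.
\end{gathered}\tag{20}
$$

Only the last lower bound needs comment. If $\sigma\le1/2$, the coordinate $\sigma(1-\sigma)$ shows that the distance is $\gtrsim\sigma$. The triangle inequality through $P(0)$ then shows that it is also $\gtrsim\sqrt{1-\alpha}$. The case $\sigma\ge1/2$ is symmetric.

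Prescribe

$$\Phi(P(\sigma))=\kappa\int_\sigma^1u(1-u)\|P'(u)\|^2du,\qquad V(P(\sigma))=-\kappa\sigma(1-\sigma)P'(\sigma),$$

$$\Phi(U(\alpha))=\alpha\,\Phi(P(0)),\qquad V(U(\alpha))=0.$$

Whitney's conditions hold on $U$ by (20), and on $P$ by Taylor's formula. For a mixed pair $y,y'$, (20) gives a common endpoint $o$ of the arcs with $\|y-o\|+\|o-y'\|\lesssim\|y-y'\|$. The conditions follow by passing through $o$, where $V(o)=0$. Extend $\Phi$ accordingly.

*Step 2: an approximate trajectory.* The equation $\kappa\dot y=-\nabla\Phi(y)$ has the constant solutions $U(\alpha)$. It also has the solutions $P(\sigma(t))$ with $\dot\sigma=\sigma(1-\sigma)$. Start with $y_n\equiv U(0)$ at a large integer $n$, and select further solutions by these rules.

- (i) If $y_n\equiv U(\alpha)$ and $\alpha+\delta(n)\le1$, let $y_{n+1}\equiv U(\alpha+\delta(n))$.
- (ii) If $y_n\equiv U(\alpha)$ and $\alpha+\delta(n)>1$, let $y_{n+1}=P(\sigma(\cdot))$ with $\sigma(n+1)=\sqrt{\delta(n)}$.
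- (iii) If $y_n=P(\sigma(\cdot))$ and $1-\sigma(n)>\sqrt{\delta(n)}$, let $y_{n+1}=y_n$.
- (iv) Otherwise, let $y_{n+1}\equiv U(0)$.

Every ascent of $U$ ends because $\sum_n\delta(n)=\infty$. Every descent of $P$ ends because $1-\sigma$ decays exponentially.

Take a smooth function $\phi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. On $[n,n+1]$ define

$$y(t)=\Pi\big((1-\phi(t-n))\Pi^{-1}y_n(t)+\phi(t-n)\Pi^{-1}y_{n+1}(t)\big).$$

In case (iii), $y$ solves the differential equation exactly. In the other cases, $y_n$ and $y_{n+1}$ lie within $O(\sqrt\delta)$ of one point of $U$, and their first two derivatives are $O(\sqrt\delta)$. Then $\dot y$, $\ddot y$ and $\nabla\Phi(y)$ are all $O(\sqrt\delta)$. In every case $\dot y$ is bounded, and

$$\|\kappa\dot y+\nabla\Phi(y)\|\lesssim\sqrt\delta,\qquad|\langle\kappa\dot y+\nabla\Phi(y),\dot y\rangle|\lesssim\delta,\qquad\|\ddot y\|\lesssim\|\dot y\|+\sqrt\delta. \tag{21}$$

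*Step 3: separation.* We claim that there is $T_*\ge1$ such that

$$t'\ge t+T_*\ \text{ and }\ \delta(t')\ge\delta(t)/2\quad\Longrightarrow\quad\|y(t')-y(t)\|\ge\sqrt{\delta(t)}. \tag{22}$$

The point $\bar y(t)=y_{\lfloor t\rfloor}(t)$ moves forward around the loop and stays within $O(\sqrt\delta)$ of $y(t)$. Let $\bar\alpha$ and $\bar\sigma$ be its total parameter advances along $U$ and $P$ between $t$ and $t'$. By (19), $\bar\alpha\le1/2$ if the starting integer is large. Thus $[t,t']$ meets at most one descent, and at least half of $U$ is not traversed. It follows from (20) that

$$\|\bar y(t')-\bar y(t)\|\gtrsim\sqrt{\bar\alpha}+\bar\sigma.$$

Consider the intervals $[n,n+1]\subset[t,t']$. Each one of type (i) adds at least $\delta(t)/2$ to $\bar\alpha$. Each one of type (iii) adds $\gtrsim\sqrt{\delta(t)}$ to $\bar\sigma$, because both $\sigma(n)$ and $1-\sigma(n)$ are at least $\sqrt{\delta(n)}$. At most two have another type. Therefore

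$$t'-t-4\lesssim\frac{\bar\alpha}{\delta(t)}+\frac{\bar\sigma}{\sqrt{\delta(t)}}.$$

The last two estimates give (22) for large $T_*$.

*Step 4: two more coordinates.* Put

$$p(t)=\Lambda\sqrt{\delta(t)}\,\big(\cos(\pi t/T_*),\ \sin(\pi t/T_*)\big),\qquad z=(y,p),$$

and let $\Phi$ be independent of $p$. We have $\|\dot p\|^2\ge(\Lambda\pi/T_*)^2\delta$, while $\dot p$ and $\ddot p$ are $O(\sqrt\delta)$. With (21), this gives (a) and (b) for a large fixed $\Lambda$.

For (c), there are three cases. If $\delta(t')<\delta(t)/2$, compare the norms of $p(t)$ and $p(t')$. Otherwise, compare their angles when $t'-t\le T_*$, and use (22) when $t'-t>T_*$.

Finally, every descent passes through $P(1/2)$, so $z^*=(P(1/2),0)$ satisfies (d). □

We now sample this curve and take a convex hull.

**Theorem 3** *Let $\psi$ be as in (18), and fix $\tau\in(0,1)$, $c_0\ge1$ and $D>0$. For every sufficiently large $\rho_0$, there are an instance of (1), a matrix $B$ and an initialization such that:*

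- *Assumption A holds, $h=0$, $A$ has rank one, and $C$ is a Euclidean ball in $\ker A$;*
- *$\omega(t)=O(\psi(t))$ as $t\downarrow0$;*
- *PProx-PDA-IA with $\rho_r=\rho_0+Dr$ has a nonstationary accumulation point.*

**Proof** Apply Lemma 7 with $\kappa=c_0D$. Let $K\ge1$ be a constant to be chosen. We take $\rho_0$ large in terms of $K$. With this convention, all implied constants below are independent of $K$ and $\rho_0$.

*Step 1: the constrained coordinate.* Put $\rho(t)=\mathrm e^t-K/c_0$, and define $t_r$ by $\rho(t_r)=\rho_r$. For $t\ge t_0$, set

$$d=\frac{K\Lambda^2}2\delta,\qquad J=-\dot d-\langle\xi,\dot z\rangle,\qquad w(t)=\Big(2\tau\int_t^\infty\frac J\rho\Big)^{1/2},\qquad\mu=\frac{\rho w}\tau.$$

For large $\rho_0$ we have $\rho(t)\asymp\mathrm e^t$, and $|\dot d|/\delta$ is as small as we wish. So $J\asymp\delta$ by Lemma 7(b). It follows that

$$w^2\asymp\delta\mathrm e^{-t},\qquad\mu^2\asymp\delta\mathrm e^t,\qquad-\mu\dot w=J,\qquad|\dot\mu|\lesssim\mu. \tag{23}$$

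In particular,

$$\dot d+\langle\xi,\dot z\rangle-\mu\dot w=0. \tag{24}$$

Since $\delta\mathrm e^t$ is increasing, we also have $\mu(u)\lesssim\mu(t)$ for $u\le t$.

*Step 2: the instance.* Write $x=(z,w)\in\mathbb R^{m+5}$, and set

$$f(x)=\Phi(z)-\frac K2\|z\|^2,\qquad A=\operatorname{diag}(0,\dots,0,1),\qquad b=0,\qquad B=I-A.$$

Let $x^r=(z^r,w^r)=(z(t_r),w(t_r))$. Let $X$ be the convex hull of these points and the ball $\{(z,0):\|z\|\le1\}$. All accumulation points of $\{x^r\}$ lie in the ball, so $X$ is compact. Since $w^r>0$, the feasible set $C$ is exactly that ball.

Only the last dual coordinate is nonzero, and we identify $\lambda^r$ with it. Set $\lambda^0=\mu(t_0)$ and $\lambda^r=\theta\lambda^{r-1}+\rho_rw^r$. For $r\ge1$, define

$$\xi^r=-\nabla\Phi(z^{r-1})-c_0\mathrm e^{t_r}(z^r-z^{r-1}).$$

The primal subproblem in (2) is strongly convex. Its optimality condition at $x^r$ is

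$$\langle Kz^r+\xi^r,z-z^r\rangle-\lambda^r(w-w^r)\le0\quad\text{for all }(z,w)\in X.$$

Equivalently,

$$\frac K2\big(\|z\|^2-\|z^r\|^2\big)-\frac K2\|z-z^r\|^2+\langle\xi^r,z-z^r\rangle-\lambda^r(w-w^r)\le0. \tag{25}$$

The left side is affine in $(z,w)$. So it suffices to check (25) on the ball and at the points $x^k$. This will show that the algorithm generates our sequence.

*Step 3: discretization errors.* Let $\Delta_r=t_r-t_{r-1}$. Then $\mathrm e^{t_r}\Delta_r=D+O(\Delta_r)$, and $|t_k-t_r|\gtrsim\Delta_r$ for $k\ne r$. We claim that

$$\|\xi^r-\xi(t_r)\|\lesssim\Delta_r\|\dot z(t_r)\|,\qquad|\lambda^r-\mu(t_r)|\lesssim\Delta_r\mu(t_r). \tag{26}$$

The first estimate follows from Taylor's formula and Lemma 7(a). For the second, note that

$$\lambda^r-\mu(t_r)=\theta\big(\lambda^{r-1}-\mu(t_{r-1})\big)+\theta\big(\mu(t_{r-1})-\mu(t_r)\big).$$

The last difference is $O(\Delta_r\mu(t_r))$. For large $\rho_0$, we also have $\Delta_{r-1}\mu(t_{r-1})\le(1+\tau)\Delta_r\mu(t_r)$ when $r\ge2$. Since $\theta(1+\tau)<1$, induction proves the estimate.

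Because $\Delta_r\lesssim\mathrm e^{-t_r}\le\sqrt{\delta(t_r)}$, we conclude that

$$\|\xi^r\|^2\lesssim\delta(t_r),\qquad\lambda^r\asymp\mu(t_r),\qquad\lambda^rw^r\lesssim\delta(t_r). \tag{27}$$

*Step 4: verification of (25).* Write $t=t_r$. On the ball, the left side of (25) is at most

$$-\frac{K\Lambda^2}2\delta(t)+\frac{\|\xi^r\|^2}{2K}+\lambda^rw^r.$$

By (27), this is negative for large $K$.

Now consider $x^k$ with $k\ne r$, and put $t'=t_k$ and $Z=z(t')-z(t)$. The left side of (25) equals $\mathcal R-K\|Z\|^2/2$, where

$$\mathcal R=d(t')-d(t)+\langle\xi^r,Z\rangle-\lambda^r\big(w(t')-w(t)\big).$$

It suffices to prove that $\mathcal R\lesssim\|Z\|^2$. By Lemma 7(a), there is $\epsilon_0\in(0,1)$ such that $\|\dot z(u)-\dot z(t)\|\le\|\dot z(t)\|/2$ whenever $|u-t|\le\epsilon_0$.

*Case 1: $|t'-t|\le\epsilon_0$.* Here $\|Z\|\asymp\|\dot z(t)\|\,|t'-t|$. Replace $\xi^r$ and $\lambda^r$ in $\mathcal R$ by $\xi(t)$ and $\mu(t)$. By (23), (26) and $\delta\lesssim\|\dot z\|^2$, the change is

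$$O\big(\Delta_r\|\dot z(t)\|^2|t'-t|\big)=O(\|Z\|^2).$$

By (24), the resulting expression equals

$$\int_t^{t'}\Big(\langle\xi(t)-\xi(u),\dot z(u)\rangle-\big(\mu(t)-\mu(u)\big)\dot w(u)\Big)du.$$

Lemma 7(a) and the Lipschitz continuity of $\nabla\Phi$ give $\|\xi(t)-\xi(u)\|\lesssim\|\dot z(t)\|\,|u-t|$. With (23), the integrand is $O(\|\dot z(t)\|^2|u-t|)$. The integral is therefore $O(\|Z\|^2)$.

*Case 2: $t'>t+\epsilon_0$.* Lemma 7(c) gives $\delta(t)\lesssim\|Z\|^2$. Since $d$ decreases, (27) yields

$$\mathcal R\le\|\xi^r\|\,\|Z\|+\lambda^rw^r\lesssim\|Z\|^2.$$

*Case 3: $t'<t-\epsilon_0$.* Again $\delta(t)\le\delta(t')\lesssim\|Z\|^2$. We have

$$\mathcal R=\langle\xi^r,Z\rangle+\int_{t'}^t\big(|\dot d(u)|-\lambda^r|\dot w(u)|\big)du.$$

For $u\le t$, (23) and (27) give $\lambda^r|\dot w(u)|\gtrsim\mu(u)|\dot w(u)|\ge\delta(u)$. So the integrand is negative for large $\rho_0$, and $\mathcal R\lesssim\|Z\|^2$.

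Choosing $K$ large, and then $\rho_0$, proves (25).

*Step 5: the modulus and the accumulation point.* By (23), $\mathrm e^{-t_r}\le w^r\lesssim\delta(t_r)$. Hence

$$\operatorname{dist}(x^r,C)\lesssim\delta(t_r)\le\psi(\mathrm e^{-t_r})\le\psi(w^r).$$

Near zero, $\psi(t)/t$ is nonincreasing. For small $t>0$ it follows that

$$\operatorname{dist}((z,w),C)\lesssim\psi(t)(1+w/t)$$

at every generator of $X$. By convexity, this holds on all of $X$. Thus $\omega(t)\lesssim\psi(t)$.

Since $\Delta_r\to0$ and $\dot z$ is bounded, $(z^*,0)$ is an accumulation point of $\{x^r\}$. By Lemma 7(d), the gradient of $f$ there has a nonzero component tangent to the boundary sphere of $C$. The point is therefore not stationary. □

**Remark 3** The example also shows that condition (c) of Theorem 2 leaves little room. For linear penalties, that condition allows $\|\lambda^r\|^2=O(r/\log^pr)$ for any $p>1$. With $\psi(t)=1/\log(1/t)$, the example has $\|\lambda^r\|^2\asymp r/(\log r\,\log\log r)$.

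## 5 Conclusion

The boundedness hypothesis in the exact convergence theorem for PProx-PDA-IA can be replaced by a Dini condition on the constraints. It cannot be removed outright, and the Dini condition is the exact threshold among smooth, slowly varying moduli. Failure is nevertheless exceptional: for almost every linear term in the objective, the primal iterates converge. For a random linear term, the constant-parameter method needs $O(\epsilon^{-1}\log(1/\epsilon))$ iterations on average. Our constant in this bound is exponential in the dimension, and we do not know whether that dependence is necessary.
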